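# A Pigeonhole Proof of Uniqueness for Sparse Frequency Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bivariate exponential sum with at most $M$ terms is determined, among all such sums, by its restrictions to any $M+1$ pairwise non-parallel lines. This theorem of Diederichs and Iske allows complex coefficients and lines that miss the origin, so that frequencies may cancel under projection. We prove it by one application of the pigeonhole principle, which replaces the construction of a convex polygon and the count of its edges. The same argument recovers the sum from exact projections by back substitution, provided that at least one of the $M+1$ projections is free of cancellation.

*Key words and phrases:* Bivariate exponential sums, frequency projections, sparse recovery, discrete tomography

*2020 AMS Mathematics Subject Classification* — 65T40, 94A12, 94A20

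## 1 Introduction

A signal in the plane with finitely many frequencies has the form

$$f(\mathbf x)=\sum_{\mathbf y\in X} w(\mathbf y)\,e^{i\mathbf y\cdot\mathbf x}\qquad\text{for }\mathbf x\in\mathbb R^2, \tag{1}$$

with a finite set $X\subset\mathbb R^2$ and non-zero complex coefficients $w(\mathbf y)$. The number of terms is the *order* of this exponential sum. The methods in [7, 8] identify $f$ by solving univariate problems along a few lines, each of which yields a projection of $X$. This raises the question of how many lines are needed.

For at most $M$ points with positive weights, Rényi [9] and Heppes [3] showed that $M+1$ projections suffice. Complex weights are more delicate, since points with the same projection may cancel and disappear from the data. Diederichs and Iske [2, Theorem 2.3] proved that $M+1$ projections still suffice, for arbitrary pairwise non-parallel lines. They enclose the support of the difference of two solutions in $M+1$ strips, and they count the edges of the polygon in which these strips intersect. For lattice points, a moment argument of Alpers [1] requires far fewer projections when $M$ is large, but it concerns plain line sums, which correspond to sampling lines through the origin.

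We give a simpler proof of the theorem of Diederichs and Iske in its full generality. One projection confines the difference of two solutions to $M$ parallel lines. A choice among the other $M$ projections then isolates a single point, which cannot cancel. Section 2 contains this proof and compares it with earlier arguments. In Section 3, we pass to finitely many samples, and we obtain a reconstruction method for the case where one projection is free of cancellation. Section 4 illustrates the method by an example.

Throughout, $M$ is a positive integer, vectors are set in bold type, and $|X|$ is the cardinality of $X$.

## 2 Uniqueness from Projections onto Scattered Lines

We use the notation of [2]. A *weight function* is a map $w:\mathbb R^2\to\mathbb C$ whose support $\operatorname{supp}(w)=\{\mathbf y: w(\mathbf y)\ne0\}$ is finite. By (1), weight functions correspond to exponential sums. For $\mathbf v\in\mathbb R^2\setminus\{\mathbf 0\}$, a fixed non-zero vector $\boldsymbol\eta\perp\mathbf v$ and $b\in\mathbb R$, the *projection* of $w$ onto the line $\ell_{\mathbf v,b}=\{\lambda\mathbf v+b\boldsymbol\eta:\lambda\in\mathbb R\}$ is

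$$w_{\mathbf v,b}(x)=\sum_{\mathbf v\cdot\mathbf y=x}w(\mathbf y)\,e^{ib\,\mathbf y\cdot\boldsymbol\eta}\qquad\text{for }x\in\mathbb R. \tag{2}$$

This sum runs over a line perpendicular to $\mathbf v$, and it is linear in $w$. Collecting terms in (1) gives

$$f(\lambda\mathbf v+b\boldsymbol\eta)=\sum_x w_{\mathbf v,b}(x)\,e^{i\lambda x}. \tag{3}$$

Since univariate exponentials are linearly independent, knowing $f$ on $\ell_{\mathbf v,b}$ is the same as knowing $w_{\mathbf v,b}$.

We need one observation about finite sets $Y\subset\mathbb R^2$. A *column* of $Y$ is a non-empty intersection of $Y$ with a vertical line.

**Lemma 2.1.** *Let $Y\subset\mathbb R^2$ be a non-empty finite set with at most $M$ columns, and let $s_1,\dots,s_M$ be distinct real numbers. Then, for some $j$, there is a line of slope $s_j$ which meets $Y$ in exactly one point.*

*Proof.* For each column except the rightmost, record the largest slope of a segment joining its top point to a point of $Y$ further to the right. At most $M-1$ numbers are recorded, so some $s_j$ is not recorded.

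Let $g$ be the highest line of slope $s_j$ that meets $Y$. No point of $Y$ lies above $g$. Hence, if $g$ contained two points of $Y$, the left one would be the top point of its column, and the number recorded for this column would be $s_j$. So $g$ contains only one point of $Y$. $\square$

**Theorem 2.2** (Diederichs and Iske, 2016). *Let $\mathbf v_1,\dots,\mathbf v_{M+1}\in\mathbb R^2$ be pairwise linearly independent, and let $b_1,\dots,b_{M+1}\in\mathbb R$. If two weight functions $w,\tilde w$, each supported on at most $M$ points, satisfy*

$$w_{\mathbf v_j,b_j}=\tilde w_{\mathbf v_j,b_j}\qquad\text{for }j=1,\dots,M+1,$$

*then $w=\tilde w$.*

*Proof.* Suppose that $Y=\operatorname{supp}(w-\tilde w)$ is non-empty. No line perpendicular to one of the $\mathbf v_j$ meets $Y$ in exactly one point, since the corresponding sum (2) for $w-\tilde w$ would then consist of a single non-zero term.

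Take the horizontal axis along $\mathbf v_{M+1}$. Then every column of $Y$ has at least two points, and since $|Y|\le 2M$, there are at most $M$ columns. The lines perpendicular to $\mathbf v_1,\dots,\mathbf v_M$ are non-vertical and have $M$ distinct slopes. By Lemma 2.1, one of them meets $Y$ in exactly one point, a contradiction. $\square$

The proof works unchanged for $|Y|\le 2M+1$. It therefore also gives the estimate established within the proof in [2]: a non-zero weight function whose $M+1$ projections all vanish has at least $2M+2$ points in its support. The number $M+1$ in Theorem 2.2 cannot be lowered, as the two sets of alternate vertices of a regular $2M$-gon show [9].

Let us compare this with earlier arguments. Passing to $w-\tilde w$ and looking at extreme lines are ideas taken from [2]. There, the $2M+2$ extreme lines bound a polygon, and $M+1$ auxiliary polygons serve to show that each of these lines contributes an edge. That proof can be shortened by a folklore argument from discrete tomography, which works with the convex hull of $Y$. One checks that $Y$ is not collinear, so that its hull is a polygon with vertices in $Y$. Each vector $\pm\mathbf v_j$ is the outer normal of an edge, these edges are distinct, and the polygon has as many vertices as edges.

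The proof above uses none of these facts about polygons, and collinear sets need no separate treatment. The factor two comes from the columns, so that each remaining direction is inspected from one side only. In the language of convexity, Lemma 2.1 reflects the familiar fact that an upper hull over $M$ abscissae has fewer than $M$ edges, and taking a largest slope is the basic step of Jarvis's gift wrapping method [4]. We claim no novelty for either. The simplification lies in the reduction to $M$ columns, after which it is enough to compare a list of at most $M-1$ numbers with a list of $M$ numbers.

## 3 Recovery from Samples along Scattered Lines

We first deduce the sampling result [2, Corollary 3.1].

**Corollary 3.1.** *Let $f,\tilde f$ be exponential sums of order at most $M$, all of whose frequency vectors satisfy $\|\mathbf y\|_2<\pi$. Suppose that, on each of $M+1$ pairwise non-parallel lines, they agree at $2M$ equidistant points with spacing one. Then $f=\tilde f$.*

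*Proof.* Let $u$ be the weight function of $f-\tilde f$. Write one of the lines as $\ell_{\mathbf v,b}$ with $\|\mathbf v\|_2=1$. By (3), there is a number $\lambda_0\in\mathbb R$ with

$$\sum_x u_{\mathbf v,b}(x)\,e^{i\lambda_0x}\,(e^{ix})^k=0\qquad\text{for }k=0,\dots,2M-1.$$

At most $2M$ values $x$ contribute. They lie in $(-\pi,\pi)$, so the nodes $e^{ix}$ of this Vandermonde system are distinct. Hence $u_{\mathbf v,b}=0$ for each of the lines, and Theorem 2.2 applies. $\square$

The frequency bound has to be understood as a condition on both sums. For instance, $1$ and $e^{2\pi i x_1}$ agree at all integer points of the two coordinate axes.

Next we turn to reconstruction. Let $w$ be a weight function with support $X$, where $|X|\le M$. We take $\mathbf v_j,b_j$ as in Theorem 2.2, write $\boldsymbol\eta_j$ for the associated normal vectors, and abbreviate $w_j=w_{\mathbf v_j,b_j}$. We call $w_j$ *free of cancellation* if $w_j(\mathbf v_j\cdot\mathbf y)\neq0$ for all $\mathbf y\in X$.

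The constructive result [2, Theorem 2.1] requires all $M+1$ projections to be free of cancellation. Otherwise, [2] resorts to a sparsest-solution problem on a set of candidates. Since Lemma 2.1 restricts only the number of columns, we can apply it to a large candidate set, and one projection free of cancellation turns out to be enough.

The procedure below follows the standard inversion of the Mojette transform, which repeatedly reads off a line sum containing only one unknown pixel (see [6]). For rectangular pixel arrays, the underlying uniqueness criterion is due to Katz [5].

**Algorithm 3.2.** The input consists of the exact projections $w_1,\dots,w_{M+1}$ and an index $r\in\{1,\dots,M+1\}$.

1. Set $p_j=w_j$ for all $j\ne r$, and form the candidate set
$$Z=\{\mathbf z\in\mathbb R^2:\ w_r(\mathbf v_r\cdot\mathbf z)\ne0\ \text{ and }\ w_j(\mathbf v_j\cdot\mathbf z)\ne0\text{ for some }j\ne r\}.$$

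2. While $Z\neq\emptyset$, repeat the following steps.

   (a) Find $\mathbf z\in Z$ and $j\neq r$ such that $\mathbf v_j\cdot\mathbf z'\ne\mathbf v_j\cdot\mathbf z$ for all $\mathbf z'\in Z\setminus\{\mathbf z\}$.

   (b) Set $c(\mathbf z)=p_j(\mathbf v_j\cdot\mathbf z)\,e^{-ib_j\mathbf z\cdot\boldsymbol\eta_j}$.

   (c) For every $k\ne r$, subtract $c(\mathbf z)\,e^{ib_k\mathbf z\cdot\boldsymbol\eta_k}$ from $p_k(\mathbf v_k\cdot\mathbf z)$. Remove $\mathbf z$ from $Z$.

3. Return $c$, extended by zero to $\mathbb R^2$.

**Corollary 3.3.** *Let $w$ be supported on at most $M$ points, and let $\mathbf v_1,\dots,\mathbf v_{M+1}$ be pairwise linearly independent. For every $r$, Algorithm 3.2 stops after at most $M^3$ passes through its loop. If $w_r$ is free of cancellation, it returns $w$.*

*Proof.* Every projection is supported on at most $M$ values. Thus each of the $M$ indices $j\ne r$ contributes at most $M^2$ points to $Z$, and $Z$ lies on at most $M$ lines perpendicular to $\mathbf v_r$. With the horizontal axis along $\mathbf v_r$, Lemma 2.1 applies to every non-empty subset of $Z$. So step (a) is always possible, and the first claim follows.

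Now let $w_r$ be free of cancellation, and let $\mathbf y\in X$. We use the counting argument of [3] and [2, Lemma 2.4]. Each of the at most $M-1$ other points $\mathbf y'\in X$ satisfies $\mathbf v_j\cdot\mathbf y'=\mathbf v_j\cdot\mathbf y$ for at most one $j$. For some $j\ne r$, therefore, none of them does, and then $w_j(\mathbf v_j\cdot\mathbf y)\ne0$. This shows that initially $X\subset Z$.

At the start, the $p_j$ are thus the projections of the restriction of $w$ to $Z$. Whenever this holds, step (b) gives $c(\mathbf z)=w(\mathbf z)$, and step (c) restores the property for the smaller set $Z$. By induction, $c=w$. $\square$

A suitable index $r$ need not be known in advance. We may try all $M+1$ indices and accept an output if it is supported on at most $M$ points and reproduces all the data. By Theorem 2.2, an accepted output equals $w$. If cancellation occurs in every projection, then $w$ is still unique, but this procedure does not find it. We make no claim about stability under noise.

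## 4 Worked Example

Let $M=3$, and let $w$ have the non-zero values

$$w(0,0)=1,\qquad w(1,0)=w(1,1)=-1.$$

We choose $b_j=0$ for all $j$, and $\mathbf v_1=(0,1)$, $\mathbf v_2=(1,1)$, $\mathbf v_3=(-1,1)$, $\mathbf v_4=(1,0)$. With $\delta_a$ denoting the indicator function of $\{a\}$, the projections are

$$w_1=-\delta_1,\qquad w_2=\delta_0-\delta_1-\delta_2,\qquad w_3=-\delta_{-1},\qquad w_4=\delta_0-2\delta_1.$$

Each of the three points is cancelled in $w_1$ or in $w_3$, so none of them is visible in all four projections. However, $w_4$ is free of cancellation. For $r=4$, the set $Z$ consists of seven points in two columns. Table 1 lists a run of Algorithm 3.2, which returns the three weights and assigns zero to the other four candidates.

Table 1: A run of Algorithm 3.2

| pass | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $\mathbf z$ | $(0,2)$ | $(0,1)$ | $(1,1)$ | $(0,0)$ | $(1,0)$ | $(0,-1)$ | $(1,-1)$ |
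| $j$ | $1$ | $3$ | $1$ | $3$ | $1$ | $3$ | $1$ |
| $c(\mathbf z)$ | $0$ | $0$ | $-1$ | $1$ | $-1$ | $0$ | $0$ |
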